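# How Clean Can a Coreset of Gradient Medoids Be? Matching Bounds for a Fixed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

CRUST trains neural networks on medoids of their last-layer gradients. Its guarantee against noisy labels assumes that these medoids are mostly clean. We determine how clean they can be, for a fixed, correctly classifying network with non-degenerate outputs and labels flipped independently at rate $\rho$. Let $k$ of $n$ examples be selected in gradient dimension $d$, greedily or optimally. For fixed $d$, small $\rho$ and large $k$, the smallest expected noise rate of the coreset over all datasets is
$$\Theta_d\big(\min\{\rho,\ \rho^{d/(d+1)}/\log(en/k)\}\big).$$
For small $\rho$ and large $n/k$, we also locate the point at which medoids can first beat a random subset, uniformly in the dimension: $\log(1/\rho)\asymp d\min\{\log\frac nk,\ d+\log\log\frac nk\}$. When the outputs are sampled from a bounded density, medoids amplify small noise rates. For such outputs and $k$ proportional to $n$, optimal medoids are asymptotically no cleaner than the data under any class-conditional noise that leaves the true label most likely.

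## 1 Introduction

Large datasets contain wrong labels, and neural networks are expressive enough to fit them. A common defense is to train on a subset that is cleaner than the data. Any guarantee for such a defense depends on how much noise survives the selection.

Mirzasoleiman, Cao and Leskovec [1] proposed CRUST, which selects $k$ medoids of the last-layer gradients in each predicted class. Their training guarantee applies when the fraction of noisy labels *in the coreset* is below $\delta/8$, where $\delta$ is the label margin. They argue informally that this fraction is much smaller than that of the dataset, because clean gradients cluster while noisy ones scatter. The natural way to improve their result is to prove this, and so obtain a guarantee in terms of the noise in the data.

Here we show how far such an improvement can go. We consider a network that already classifies the examples correctly and does not depend on the noise. The key observation is that the medoid objective charges the same price for every medoid, clean or noisy. If the price is low enough to buy $k$ medoids, it also buys many among the noisy points.

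Our first theorem makes this quantitative for every dataset, and covers greedy selection, swap local search and exact optimization. Our second gives matching examples. Together they show that medoids can filter rare noise only through high dimension or strong compression. In fixed dimension, halving the noise requires $n/k$ to be exponential in $\rho^{-1/(d+1)}$.

We then consider outputs sampled from a bounded density. For large $k$, the coreset noise rate is at least of order $\min\{\rho n/k,\rho^{d/(d+1)}\}$. For optimal medoids with $k$ proportional to $n$, we also prove the asymptotic lower bound $\rho$, with no constant lost. This covers, for example, ten classes with any symmetric noise rate below 90%.

Our results concern the selection step. The experiments in [1] use networks trained on the same noisy labels, which fall outside our independence assumption. For label-dependent networks that still classify correctly, we prove that beating our bound requires the gradients to carry information about the noise.

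## 2 Additional Related Work

The guarantee in [1] builds on the analysis of early stopping by Li, Soltanolkotabi and Oymak [2], and the selection rule comes from [3]. Neither bounds the noise among medoids. Gradient-based selection has been observed to suffer under corrupted labels [4]. Acharya et al. [5] show that mean matching breaks down under arbitrary outliers. Closest in aim, Horváth, Sintorn and Singh [6] bound the contamination of top-scoring subsets in terms of the AUROC of the score. Medoids are chosen jointly, so that analysis does not predict their noise.

The exponent $d/(d+1)$ comes from quantization theory, where optimal centers for a density $f$ have limiting density proportional to $f^{d/(d+1)}$ [7]. Luschgy and Pagès [8] obtain error rates for greedy quantization. These results fix a distribution and let the number of centers grow. Our main bound holds for arbitrary finite datasets, where a logarithmic factor and a threshold appear.

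We borrow three ideas. Lemma A.1 is a counting version of the micro–macro inequality used in [8]. Our heavy balls adapt the radii of Mettu and Plaxton [9]. The first step in the proof of Theorem 4.6 is the standard partitioning argument for random location problems [10, 11].

## 3 Problem Setting: Selecting Medoids from Noisy Labeled Data

CRUST treats each predicted class separately, so we consider one class $V=\{1,\dots,n\}$ with true label $0$, and a budget $2\le k<n$. The set of labels is finite. Let $g_i(y)\in\mathbb R^d$ be the gradient that example $i$ would have under label $y$, and put $z_i=g_i(0)$. An *instance* is a family of such vectors in the Euclidean unit ball that satisfies, for a fixed $\Delta\in(0,1/2]$:

- **(A1)** $\|g_i(y)-g_j(y')\|\ge\Delta$ whenever $y\ne y'$.
- **(A2)** $\|g_i(y)-g_j(y)\|\ge\|z_i-z_j\|$ for all $i,j,y$.
- **(A3)** The $z_i$ take more than $k$ distinct values.

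Assumption (A2) says that noisy gradients are at least as spread out as clean ones. Assumption (A3) prevents the objective from reaching zero, after which selection is arbitrary.

The gradients used by CRUST have the *last-layer form* $g_i(y)=z_i+v_y$, so (A2) holds with equality. After rescaling, (A1) holds in both settings of [1]:

- For scalar outputs and squared loss, $g_i(y)=f(W,x_i)-\nu_y$ and $d=1$. If $|f(W,x_i)-\nu_0|\le(1-\xi)\delta/2$ for all $i$ and some $\xi>0$, we can take $\Delta=\xi\delta/4$.
- For softmax outputs $p_i$ and cross-entropy, $g_i(y)=p_i-e_y$, and $d$ is the number of classes minus one. For $y\neq0$, coordinate $y$ of the gradient is at most $-1/2$ under label $y$ and nonnegative under any other label. We can take $\Delta=1/3$.

Once the instance is fixed, the labels $y_i$ are drawn independently, each *noisy* ($y_i\ne0$) with probability $\rho\in(0,1)$. Write $g_i=g_i(y_i)$ and
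$$\operatorname{dist}(i,S)=\min_{j\in S}\|g_i-g_j\|,\qquad \operatorname{cost}(S)=\sum_{i\in V}\operatorname{dist}(i,S).$$
A *medoid set* is a set $S\subset V$ of size $k$ of either of two kinds. It is *greedy* if each element after the first is chosen to decrease the cost as much as possible. It is *swap-optimal* if no exchange of one element decreases the cost. The second kind includes all global minimizers.

Let $m(S)$ be the number of noisy elements of $S$. A uniformly random subset has $\mathbb E\,m(S)=\rho k$. Throughout,
$$\kappa=n/k,\qquad L=\log(e\kappa),\qquad q=\rho^{-1/(d+1)}.$$
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We have not optimized them.

## 4 Our Results: The Limits of Medoid Selection

We first give the lower bound, then the matching examples, and finally the results for sampled outputs. Proofs of the theorems are in the Appendix.

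### 4.1 Bounding the Noise of Medoids from Below

**Theorem 4.1.** *Fix any instance and $\varepsilon\in(0,1/4]$. Let*
$$\beta=\frac{\varepsilon^4}{C^d}\max\Big\{\frac1{L\max(q,300^d)^d},\ \Big(\frac\varepsilon\kappa\Big)^d\Big\},\qquad m_0=k\min\{(1-3\varepsilon)\rho,\ \beta\}.$$
*With probability at least $1-e^{-\varepsilon^2m_0/4}$, every medoid set satisfies $m(S)\ge m_0-A$, where $A$ depends only on $d,\Delta,\varepsilon$.*

We may take $C\ge300$. Since $\rho=q^{-d-1}$, we get
$$m_0=(1-3\varepsilon)\rho k\qquad\text{whenever}\qquad q\ge\varepsilon^{-4}\min\{C\kappa,\ C^dL\}.\tag{1}$$
In this range, no dataset makes a large medoid set noticeably cleaner than a random subset.

The small failure probability also limits what a label-dependent network can achieve.

**Corollary 4.2.** *Let $\mathcal G$ be a random instance that may depend on the labels $\mathbf y$ and always satisfies (A1)–(A3). Then some medoid set has $m(S)<m_0-A$ with probability at most*
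$$\frac{4\,(I(\mathcal G;\mathbf y)+\log2)}{\varepsilon^2m_0},$$
*where $I$ denotes mutual information.*

*Proof.* We use the standard argument from [12]. Let $p$ and $p_0$ be the probabilities of this event under the joint law and under the product of the marginals. Data processing gives $I\ge p\log(1/p_0)-\log2$, and Theorem 4.1 gives $p_0\le e^{-\varepsilon^2m_0/4}$. ∎

### 4.2 Constructing Datasets on Which Medoids Filter Noise

Our examples place small groups of points around a heavy center, in many directions and at many scales. The clean points in each group justify many medoids. The noisy points in the group do not justify one, so they are all served by the center.

**Theorem 4.3.** *For all $n,k,d,\rho$, some instance has $\mathbb E\max_S m(S)\le\rho k+1$, where the maximum is over medoid sets. If $\rho\le\rho_0:=10^{-6}$ and $\kappa\ge Cq^4$, some instance has*
$$\mathbb E\max_S m(S)\le C\rho k\Big(\frac{q\,e^{-d/200}}{L}+\frac1\kappa\Big)+C.$$
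*Both instances use two labels and have last-layer form.*

For an integer $\kappa\ge2$ and $n=\kappa k$, define the best achievable noise rate
$$\rho^\star=\liminf_{k\to\infty}\ \inf\ \mathbb E\,m(S)/k.$$
The infimum is over all instances and all rules for choosing a medoid set.

**Corollary 4.4.** *Let $\rho\le\rho_0$, $\varepsilon\in(0,1/4]$ and $Q=\min\{\kappa,e^dL\}$.*

1. *$\rho^\star=\Theta_d(\min\{\rho,\ \rho^{d/(d+1)}/L\})$.*
2. *If $q\ge C\varepsilon^{-4}Q^C$, then $\rho^\star\ge(1-3\varepsilon)\rho$.*
3. *If $q\le c\,\varepsilon Q^{1/200}$, then $\rho^\star\le\varepsilon\rho$.*

*Proof.* Note that $\rho^{d/(d+1)}=q^{-d}=\rho q$. The lower bound in part 1 is Theorem 4.1 with $\varepsilon=1/4$. For the upper bound, let $C'$ be a large constant. If $L\le C'q$, use $\rho^\star\le\rho$. Otherwise $\kappa\ge Cq^4$, and we use Theorem 4.3 with $1/\kappa\le q/L$. Part 2 follows from (1). In part 3, the hypothesis gives $\kappa\ge q^4/(c\varepsilon)$ and $qe^{-d/200}/L\le c\varepsilon$, so Theorem 4.3 applies. ∎

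Thus, for small $\rho$ and large $\kappa$, the transition occurs at
$$\log(1/\rho)\asymp d\,\min\{\log\kappa,\ d+\log\log\kappa\},$$
with constants independent of the dimension.

### 4.3 Amplifying Noise on Sampled Outputs

The examples above are carefully arranged. In the *density model*, we instead take $g_i(y)=z_i+v_y$, with the $z_i$ sampled independently from a fixed bounded density. We assume that (A1) and the unit-ball condition hold throughout its support.

**Theorem 4.5.** *In the density model, fix $\varepsilon\in(0,1)$ and any labels, of which $N\ge1$ are noisy. With probability at least $1-2^{-N}$ over the $z_i$, every medoid set satisfies*
$$m(S)\ge\min\{(1-\varepsilon)N,\ c\,k\,(N/n)^{d/(d+1)}\}-A.$$
*Here $c$ depends on $d$, $\varepsilon$ and the density bound, and $A$ depends on $d,\Delta$. If each medoid is weighted by the size of its cluster, the noisy medoids have total weight $N\pm O_{d,\Delta}(nk^{-1-1/d})$.*

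With $k=n/2$, rare noise and large $n$, the coreset therefore contains almost every noisy example. Weighting the medoids essentially restores the original noise rate. In the scalar setting with large $k$, the hypothesis $m(S)/k<\delta/8$ of [1] requires $N/n=O(\max\{\delta/\kappa,\delta^2\})$.

Our last theorem applies to large noise rates as well.

**Theorem 4.6.** *In the density model, let the labels be i.i.d. and independent of the $z_i$, with fixed probabilities satisfying $1-\rho=\pi_0>\pi_y$ for all $y\ne0$. Fix $\alpha\in(0,1)$, and let $S$ minimize the cost among sets of size $k=\lfloor\alpha n\rfloor$. Then, for every $\varepsilon>0$,*
$$\Pr[m(S)/k\ge\rho-\varepsilon]\to1\quad\text{as }n\to\infty.$$

## 5 Conclusion

For a fixed, correctly classifying network and rare independent noise, we determined the best noise rate of gradient medoids up to dimension-dependent constants. We also located the threshold at which they can beat random selection. On sampled outputs, medoids amplify rare noise. The clean-coreset hypothesis of [1] therefore cannot be derived from gradient geometry alone in this setting. Two questions remain open: whether an analogue of Theorem 4.6 holds for greedy selection, and how the noise evolves when selection and training alternate.

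## Broader Impact

This work is theoretical. It suggests measuring the noise in a selected subset, and comparing it with a random subset, before relying on a robustness guarantee that assumes a clean coreset.

# Appendix

The proofs use the largest decrease in cost available from one more medoid, which acts as a price. We first show that having many clean medoids forces a structure on the $z_i$ at that price. We then show that this structure produces many noisy medoids.

## A Proofs for Theorems

A set is *$b$-separated* if its pairwise distances exceed $b$. By a volume comparison, such a set has at most $(1+2a/b)^d$ points in any ball of radius $a$. A maximal $b$-separated subset of a set covers that set at radius $b$.

For nonempty $T\subseteq V$, define
$$\operatorname{gain}(j\mid T)=\sum_i\big(\operatorname{dist}(i,T)-\|g_i-g_j\|\big)_+,\qquad \lambda(T)=\max_j\operatorname{gain}(j\mid T).$$
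The gain is the decrease in cost from adding $j$. Both quantities are nonincreasing in $T$, and $\operatorname{dist}(i,T)\le\lambda(T)$ for every $i$. By (A1)–(A3), $\lambda(S)>0$ when $|S|=k$.

Let $s$ belong to a medoid set $S$. In the greedy case, let $S_s$ be the set of earlier elements. In the swap-optimal case, let $S_s=S\setminus\{s\}$. Put $R_s=\operatorname{dist}(s,S_s)$ and $\gamma_s=\operatorname{gain}(s\mid S_s)$, both infinite for the first greedy element. Then
$$\gamma_s\ge\lambda(S_s\cup\{s\})\ge\lambda(S).\tag{2}$$
For greedy sets this follows from $\gamma_s=\lambda(S_s)$. For swap-optimal sets, choose $j$ attaining $\lambda(S)$ and note that
$$\gamma_s\ge\operatorname{cost}(S_s\cup\{j\})-\operatorname{cost}(S\cup\{j\})\ge\operatorname{cost}(S)-\operatorname{cost}(S\cup\{j\})=\lambda(S).$$
In particular, no two medoids have the same gradient. Also, the medoids with $R_s>r$ are $r$-separated.

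Let $K=8\cdot9^d$.

**Lemma A.1.** *For $t\in T$ and $r>0$, at most $K\lambda(T)/(2r)$ points $i$ have $t$ as a nearest element of $T$ and satisfy $\operatorname{dist}(i,T)>r$.*

*Proof.* Among such points with distance in $(r,2r]$, take a maximal $r/2$-separated subset. It has at most $9^d$ elements. Adding one of them to $T$ saves at least $r/2$ for each point it covers, so it covers at most $2\lambda(T)/r$ points. Sum over the scales $r,2r,4r,\dots$. ∎

**Lemma A.2.** *Let $D$ be a subset of a medoid set, with $R_s\le r$ and $\gamma_s\ge\gamma>0$ for all $s\in D$. If $N$ points have gradients within $Kr$ of $D$, then $|D|\le4KrN/\gamma$.*

*Proof.* Each point contributes at most $R_s\le r$ to $\gamma_s$. By (2) and Lemma A.1 for $S_s\cup\{s\}$, the points farther than $Kr$ from $s$ contribute at most $\gamma_s/2$ in total. So the points within $Kr$ contribute at least $\gamma/2$.

Now fix a point $i$, and sum its contributions over the $s\in D$ within $Kr$ of it. In the swap-optimal case at most one term is positive. In the greedy case the terms are successive decreases of a distance that is at most $(K+1)r$ just before the first of them. In both cases the sum is at most $(K+1)r$. Hence $|D|\gamma/2\le(K+1)rN$. ∎

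### A.1 Proof of Theorem 4.1

Given $\lambda>0$, put $h_j=2^{1-j}\lambda$ for integers $j\ge0$, and let $B(x,h)=\{i\in V:\|z_i-z_x\|\le h\}$. Call $x\in V$ *$j$-heavy* if
$$|B(x,h_j)|\ge2^j\varepsilon/\rho,$$
and *sparse* if it is not $0$-heavy. Let $P$ be the largest size, over all $j$, of a set of $j$-heavy points whose $z$-values are $4h_j$-separated. Given $\lambda$, none of these notions depends on the labels. Covering by balls of radius $4h_j$ shows that, for $\sigma\le1$,
$$\text{a $\sigma h_j$-separated set of $j$-heavy points has size at most }(9/\sigma)^dP.\tag{3}$$
Put $\bar q=\max(q,300^d)\ge4K$ and $A_1=(1+4K/\Delta)^d$.

**Lemma A.3.** *For any labels and any medoid set $S$, take $\lambda=\lambda(S)$. The set $D$ of clean, non-sparse medoids satisfies*
$$|D|\le A_1+\varepsilon k/8+HP,\qquad H=C_0^d\min\{\bar q^{\,d}L/\varepsilon,\ (\kappa/\varepsilon)^d\},$$
*where $C_0$ is an absolute constant.*

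*Proof.* We prove the two bounds separately.

*First bound.* Discard the at most $A_1$ medoids with $R_s>\Delta/(2K)$. Let $J=\lceil\log_2(16\kappa/\varepsilon)\rceil$. Place each remaining $s\in D$ in $D_j$, where $j\le J$ is the largest index for which $s$ is $j$-heavy. Set $r_j=\min\{h_j/\bar q,\ \Delta/(2K)\}$.

By (3), at most $(9\bar q)^dP$ elements of $D_j$ have $R_s>r_j$. Let $D_j'$ be the rest.

For $j<J$, take a maximal $h_j/4$-separated subset of $D_j'$. It has at most $36^dP$ elements, none of which is $(j+1)$-heavy. Since $Kr_j\le\min\{h_j/4,\Delta/2\}$, every point with gradient within $Kr_j$ of $D_j'$ is clean and lies within $h_{j+1}$ of this subset. There are at most $36^dP\,2^{j+1}/\rho$ such points. Lemma A.2 and $1/\rho\le\bar q^{\,d+1}$ give
$$|D_j'|\le\frac{16K\,36^dP}{\bar q\rho}\le16K\,36^d\,\bar q^{\,d}P.$$
For $j=J$, Lemma A.2 with $N\le n$ gives $|D_J'|\le2^{1-J}n\le\varepsilon k/8$. Summing over $j$ and using $J+1=O(L/\varepsilon)$ proves the first bound.

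*Second bound.* Put $\eta=\varepsilon/(24\kappa)$ and $P'=(18/\eta)^dP$. By (3), every $\eta\lambda$-separated subset of $D$ has size at most $P'$. Thus all but $P'$ elements of $D$ lie in $D'=\{s\in D:R_s\le\eta\lambda\}$.

If $S$ is swap-optimal, each point contributes at most $\eta\lambda$ to $\sum_{s\in D'}\gamma_s$. Hence $|D'|\le\eta n$.

If $S$ is greedy, Lemma A.2 shows that at most $\eta n$ elements of $D'$ have $\gamma_s\ge4K\lambda$. Split the others into $O(d)$ levels $\gamma_s\in[\gamma,2\gamma)$, where $\gamma=2^u\lambda$ and $u\ge0$. For one level, let $S'$ be the greedy set just before its first element, so that $\lambda(S')<2\gamma$. Let $T$ be a maximal $\eta\lambda$-separated subset of $D$. By monotonicity of gains, the sum of $\gamma_s$ over the level is at most
$$\operatorname{cost}(S')-\operatorname{cost}(S'\cup D)\le\operatorname{cost}(S')-\operatorname{cost}(S'\cup T)+\eta\lambda n\le2\gamma P'+\eta\lambda n.$$
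The level therefore has at most $2P'+2^{-u}\eta n$ elements.

In both cases $|D|\le3\eta n+O(d)P'$, and $3\eta n=\varepsilon k/8$. ∎

### A.2 Completing the Proof of Theorem 4.1

Choose $C$ so that $\beta\le\varepsilon^3/(64KH)$, and let $A=8A_1/\varepsilon$. We may assume $k\ge A$, since otherwise the claim is trivial. As $m_0\le\varepsilon k/2$, only medoid sets with $m(S)<\varepsilon k/2$ matter.

**Fixing the price.** Consider the finitely many pairs of a labeling and a medoid set with $m(S)<\varepsilon k/2$. If there are none, we are done. Otherwise let $\lambda$ be the largest value of $\lambda(S)$ among them. This number is deterministic. At this $\lambda$, one of the following holds:

(i) at least $(1-\varepsilon)k$ points are sparse;

(ii) $P\ge\varepsilon k/(4H)$.

Indeed, if (i) fails, the maximizing pair has at least $\varepsilon k/2$ clean, non-sparse medoids. Lemma A.3 and $A_1\le\varepsilon k/8$ then give (ii).

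**Serving the noisy points.** Draw the labels, and let $S$ be any medoid set with $m(S)<\varepsilon k/2$. Obtain $T$ by adding to $S$ a maximal set of noisy points whose gradients are $\Delta/2$-separated. Then $\lambda(T)\le\lambda(S)\le\lambda$, and $T$ has $m'\le m(S)+A_1$ noisy elements. For each noisy $i$, a nearest element $t(i)\in T$ lies within $\Delta/2$, so it has the same label by (A1). By (A2),
$$\|z_i-z_{t(i)}\|\le\operatorname{dist}(i,T)\le\lambda(T).\tag{4}$$
It remains to show $m'\ge m_0$ on a likely event that depends only on the labels.

**Case (i).** Reveal the labels of the sparse points one at a time. When a point $x$ is noisy, keep it and discard the unrevealed points of $B(x,2\lambda)$, of which there are fewer than $\varepsilon/\rho$. The kept points have $2\lambda$-separated $z$-values, so (4) maps them to distinct noisy elements of $T$.

If fewer than $(1-3\varepsilon)\rho k$ points are kept, fewer than $\varepsilon k$ are discarded. At least $(1-2\varepsilon)k$ labels are then revealed. Each is noisy with probability $\rho$ given the past. Since $1-3\varepsilon\le(1-\varepsilon)(1-2\varepsilon)$, the Chernoff bound for the first $\lceil(1-2\varepsilon)k\rceil$ reveals shows that this has probability at most $e^{-\varepsilon^2\rho k/4}$.

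**Case (ii).** Take an index $j$ and a set of points attaining $P$. Their balls $B(x,h_j)$ are disjoint. The number $X$ of noisy points in one ball has mean $\mu\ge2^j\varepsilon$ and variance at most $\mu$. Call the ball *rich* if $X\ge2^{j-1}\varepsilon$. By the Paley–Zygmund inequality, this has probability at least $\mu/(4+4\mu)\ge\varepsilon/8$. Hence at least $\varepsilon P/16$ balls are rich, except with probability $e^{-\varepsilon P/64}$.

Suppose at least half of the rich balls contain a noisy $i$ with $\operatorname{dist}(i,T)\le h_j$. By (4) and the $4h_j$-separation, different balls give different $t(i)$. So $m'\ge\varepsilon P/32$.

Otherwise, at least $(\varepsilon P/32)\,2^{j-1}\varepsilon$ noisy points have $\operatorname{dist}(i,T)>h_j$. By Lemma A.1 there are at most $m'K2^{j-2}$ such points.

In either case,
$$m'\ge\frac{\varepsilon^2P}{16K}\ge\frac{\varepsilon^3k}{64KH}\ge\beta k.$$
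The failure probability is at most $e^{-\varepsilon P/64}\le e^{-\beta k}$. ∎

### A.3 Proof of Theorem 4.3

For the first instance, put $k$ examples at distinct locations and all the others at one further location. Medoids have distinct gradients, so at most one noisy medoid lies at that location. Thus $\mathbb E\max_S m(S)\le\rho k+1$.

This also proves the second claim when $k<1/\rho$, so assume $k\ge1/\rho$.

**Parameters.** Let $\tau=\lceil e^{d/100}\rceil\ge2$. There are unit vectors $u_1,\dots,u_\tau$ with pairwise inner products at most $1/4$. Indeed, for random normalized sign vectors each pair fails with probability at most $e^{-d/32}$, and there are at most $e^{d/50}$ pairs. Set
$$b=4\tau,\quad G=\lfloor q^d/1000\rfloor,\quad w=\lfloor\sqrt\kappa/500\rfloor,\quad J=1+\lfloor\log_b\sqrt\kappa\rfloor,\quad\theta=\frac w{50q}.$$
The hypotheses give $1\le G\le k$, $q^d\le2000G$ and $\theta\ge\max\{3,c\kappa^{1/4}\}$.

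**Construction.** A *block* has a center $o$ and shells $j=0,\dots,J-1$. Shell $j$ consists of $\tau$ *caps*, the balls of radius $b^{-j}/20$ around the points $o+b^{-j}u_a$. In each cap choose $G$ sites at mutual distance at least $b^{-j}/(20q)$. This is possible by a volume comparison, since $G\le q^d$. Each site in shell $j$ holds $wb^j$ examples. The center holds $\lceil4\theta b^{J-1}/\rho\rceil\le160Gwb^{J-1}$ examples.

Use exactly $4k$ sites, in $B=\lceil4k/(J\tau G)\rceil$ blocks, the last of which may be incomplete. Since $BG\le3k$, this uses at most $484kwb^{J-1}\le n$ examples. Put the remaining examples at any center.

Let $g_i(1)=z_i+v$. A *group* is a nonempty set consisting of all examples with a given block and label. Groups have diameter less than $3$. Place the blocks far apart and take $\|v\|$ much larger still, so that different groups are more than $3n$ apart. Rescaling to $\|v\|=3/4$ then gives a valid instance with the same medoid sets. We work in the original scale.

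**The price exceeds $\theta$.** By Markov's inequality, each site is at least half clean with probability at least $3/4$. Except with probability $e^{-3k/8}$, more than $k$ sites have this property. One of them then contains no clean medoid, and adding a clean point there gains at least $w/(40q)$. Thus every medoid set has $\lambda(S)>\theta$. Assume this event.

**Most noisy points have small gain.** For a noisy example $x$ in shell $j$, let
$$\phi(x)=\sum_i\big(\|z_i-o\|-\|z_i-z_x\|\big)_+,$$
where the sum is over its group. Each term is at most $1.05b^{-j}$. Terms from the center and from inner shells vanish because $b\ge8$. Terms from other caps of shell $j$ vanish because $\sqrt{3/2}-0.1>1.05$.

The cap of $x$ and the outer shells hold at most $\frac43Gwb^j$ examples. So the number $X$ of other noisy examples among them has mean at most $\theta b^j/15$. The event $\phi(x)>\theta$ requires $X\ge\theta b^j/2$. By the Chernoff bound $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$, this has probability at most $2^{-\theta/2}$.

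Call a noisy non-central example $x$ *exceptional* if $\phi(x)>\theta$, or if the center of its block has fewer than $2\theta b^{J-1}$ noisy examples. The latter has probability at most $e^{-\theta/2}$. The expected number of exceptional examples is therefore at most $2\rho n2^{-\theta/2}$.

**Counting noisy medoids.** Call a medoid $x$ a *repeat* if $S_x$ meets its group. At most $B$ noisy medoids are not repeats, and at most $B$ lie at centers. We claim that every other noisy medoid $x$ is exceptional.

Suppose not. Since $x$ is a repeat, $\gamma_x\le3n$. By (2), every point is within $3n$ of $S_x\cup\{x\}$, so $S_x$ meets every group. Writing $o$ also for a noisy example at the center of the block of $x$, we get
$$\operatorname{gain}(x\mid S_x\cup\{o\})\le\phi(x)\le\theta.$$
If $S_x$ already contains a noisy example at that center, then $\gamma_x\le\theta<\lambda(S)$, contradicting (2). Otherwise,
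$$\operatorname{gain}(o\mid S_x\cup\{x\})\ge2\theta b^{J-1}\cdot0.95b^{1-J}>\theta.$$
Comparing the two gains gives $\operatorname{cost}(S_x\cup\{o\})<\operatorname{cost}(S_x\cup\{x\})$. This contradicts both the greedy rule and swap-optimality, which proves the claim.

Consequently,
$$\mathbb E\max_S m(S)\le2B+2\rho n2^{-\theta/2}+ke^{-3k/8}.$$
Since $J\ge cL/d$ and $1/G\le2000\rho q$, the first term is at most $2+C\rho kq\,e^{-d/200}/L$. The second is at most $C\rho k/\kappa$, because $\theta\ge c\kappa^{1/4}$. The third is at most $1$. ∎

### A.4 Proof of Theorem 4.5

By adjusting the constants, we may assume $k\ge2^{d+1}$. For $r=4(2/k)^{1/d}$, at most $(1+2/r)^d\le k/2$ medoids have $R_s>r$. Applying Lemma A.2 to the others gives
$$\lambda(S)\le64K\,nk^{-1-1/d}.\tag{5}$$

Choose $r_u=c'u^{-1/d}$ so that every ball of radius $r_u$ has probability at most $2^{-6/\varepsilon}/u$. Fix a set of $u\ge1$ noisy indices and condition on their $z$-values. The probability that at least $\varepsilon N/2$ other noisy points have $z$-values within $r_u$ of these is at most $2^N2^{-3N}$. By a union bound, this happens for no such set, except with probability $2^{-N}$.

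Form $T$ from $S$ as in Section A.2, and let $u\le m(S)+A_1$ be its number of noisy elements. Suppose $u\le(1-\varepsilon)N$. By (4), at least $\varepsilon N/2$ noisy points have $\operatorname{dist}(i,T)>r_u$. Lemma A.1 gives $\varepsilon N\le uK\lambda(S)/r_u$. With (5), this yields $u^{1+1/d}\ge c''(N/n)k^{1+1/d}$, which proves the first claim.

For the weights, a point assigned to a medoid with a different label has $\operatorname{dist}(i,S)\ge\Delta$. Take a maximal $\Delta/2$-separated subset of these points. It has at most $(1+4/\Delta)^d$ elements, each covering at most $2\lambda(S)/\Delta$ of them. Now apply (5). ∎

### A.5 Proof of Theorem 4.6

Multiply all gradients by $n^{1/d}$, and ignore labels of probability zero. Asymptotic statements below hold in probability. For a finite point set $Y$ and a price $t>0$, let
$$F_t(Y)=\min_{\emptyset\ne T\subseteq Y}\Big(t|T|+\sum_{x\in Y}\operatorname{dist}(x,T)\Big),\qquad F_t(\emptyset)=0.$$
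In a minimizer, every point is within $t$ of $T$. Let $F_t^M(Y)$ be the sum of $F_t(Y\cap U)$ over the cubes $U$ of a grid of side $M$. Adding the points near the faces to a minimizer shows that
$$0\le F_t^M(Y)-F_t(Y)\le t\,\#\{x\in Y: x\text{ is within $t$ of a face}\}.\tag{6}$$

**Step 1: a concave limit.** Let $Y_n=\{n^{1/d}z_i:i\le n\}$, let $f$ be the density, and let $U_n(x)$ be the cube containing $n^{1/d}x$. Then
$$\mathbb E F_t^M(Y_n)/n=M^{-d}\int\mathbb E F_t(Y_n\cap U_n(x))\,dx.$$
At each Lebesgue point of $f$, the translated set $Y_n\cap U_n(x)$ converges in total variation to a Poisson process of intensity $f(x)$ on the cube. Moreover, $F_t(Y)\le t|Y|$, and cube counts have uniformly bounded second moments. So the integral converges by dominated convergence.

Resampling one point affects at most two cubes, so the Efron–Stein inequality gives $\operatorname{Var}F_t^M(Y_n)=O(n)$. For fixed $t$ and large $n$, the error in (6) is $O(n/M)$, both in mean and with probability tending to one. Letting $M\to\infty$ shows that $F_t(Y_n)/n$ converges to a constant $\Phi(t)$.

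The function $\Phi$ is concave, being a limit of minima of affine functions. As $t\to0$ we have $\Phi(t)/t\to1$, because points with no neighbor within $t$ must be selected. As $t\to\infty$ we have $\Phi(t)/t\to0$, by selecting a maximal $\sqrt t$-separated subset.

Let $X_y$ be the part of $Y_n$ with label $y$. The identity $F_t(aY)=aF_{t/a}(Y)$, monotonicity in $t$ and continuity of $\Phi$ give
$$F_t(X_y)/n\to\Phi_y(t):=\pi_y^{1-1/d}\,\Phi(\pi_y^{1/d}t).$$
Put $\Psi=\sum_y\Phi_y$. By the two limits above, $\Psi(t)-\alpha t$ has a maximizer $t>0$, which we now fix.

**Step 2: the budget corresponds to the price $t$.** We claim that
$$\operatorname{cost}(S)+tk\le n\Psi(t)+o(n).\tag{7}$$
Take a small $\eta>0$ and $M=\eta^{-2}$. Let $T_\pm$ be the union, over labels and cubes, of minimizers at price $t\pm\eta$. Evaluating these sets at price $t$ and using (6) gives
$$|T_-|\ge n\frac{\Psi(t)-\Psi(t-\eta)}\eta-O(\eta n)\ge\alpha n-O(\eta n).$$
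Similarly, $|T_+|\le\alpha n+O(\eta n)$.

Change $T_-$ into $T_+$ one cube at a time. Every cube holds $o(n)$ points, and within each cube both choices are optimal at price $t$ up to $2\eta$ per point. Hence some intermediate set $T$ satisfies
$$|T|=k\pm O(\eta n),\qquad \operatorname{cost}(T)+t|T|\le n\Psi(t)+O(\eta n).$$

If $|T|<k$, add arbitrary points. While $|T|>k$, the packing bound shows that at least $k/2$ elements of $T$ have another element within distance $O(1)$. One of them serves at most $2n/k$ points, and deleting it costs $O(1)$. We thus reach size $k$ at an extra cost of $O(\eta n)$. Optimality of $S$ and $\eta\to0$ give (7).

**Step 3: comparing labels.** By (5), every point is within $O(1)$ of $S$ in the rescaled space, whereas different labels are at least $\Delta n^{1/d}$ apart. So for large $n$ the cost splits over the labels. Let $S^y$ be the set of medoids with label $y$. By (7), each $S^y$ is within $o(n)$ of optimal for $F_t(X_y)$. Using $S^y$ at any other fixed price $t'$ gives
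$$n\Phi_y(t')\le n\Phi_y(t)+(t'-t)|S^y|+o(n).$$

Put $u_y=\pi_y^{1/d}t$ and $a_y=|S^y|/(\pi_yn)$. Choose $u$ with $\max_{y\ne0}u_y<u<u_0$, and take $t'=\pi_y^{-1/d}u$. The last inequality becomes
$$\Phi(u)-\Phi(u_y)\le(u-u_y)a_y+o(1).$$
For $y\ne0$, concavity now gives
$$a_y\ge\frac{\Phi(u)-\Phi(u_y)}{u-u_y}-o(1)\ge\frac{\Phi(u_0)-\Phi(u)}{u_0-u}-o(1)\ge a_0-o(1).$$
Therefore $k=n\sum_y\pi_ya_y\ge na_0-o(n)$, and so $|S^0|\le\pi_0k+o(n)$. It follows that $m(S)\ge\rho k-o(n)$. ∎
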